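# Squared Kurtosis Has No Spurious Stable Fixed Points in Symmetric Projection Pursuit, but Adding Skewness Can Create Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric projection pursuit estimates independent components by maximizing a weighted sum of squared third and fourth cumulants over orthogonal matrices. Its asymptotic theory describes a solution near the truth, but does not say whether the algorithm can settle elsewhere. We prove that, with fourth cumulants only, every stable fixed point of the population algorithm recovers independent components exactly. This holds in every dimension and for kurtoses of arbitrary signs and sizes. If all excess kurtoses are non-zero, three further results follow. In large samples the stable fixed points are the global maximizers. The population criterion, Comon's contrast, has no spurious local maxima on the convex hull of the orthogonal group. A damped population iteration on this hull separates the components from almost every start. In contrast, whenever both cumulants have positive weight and the dimension is large enough, there are models with an attracting fixed point at which the most non-Gaussian component is lost.

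## 1. Introduction

In independent component analysis (ICA) we observe $\mathbf x=\boldsymbol\mu+\boldsymbol\Omega\mathbf z$, where $\boldsymbol\Omega$ is non-singular and $\mathbf z$ has $p$ independent components. After standardization only an orthogonal matrix remains unknown. Comon (1994) proposed to find it by maximizing the sum of the squared fourth cumulants of the estimated components.

Virta, Nordhausen and Oja (2015) studied a more general *symmetric projection pursuit* criterion, with weight $\alpha$ on squared skewness and $1-\alpha$ on squared excess kurtosis. They showed that it is asymptotically as accurate as the corresponding JADE-type estimate (Cardoso and Souloumiac, 1993), and suggested it as a cheaper substitute. It is computed by a fixed-point iteration, which for $\alpha=0$ is the kurtosis-based squared symmetric FastICA of Miettinen et al. (2017). The limit theorems assert that *some* sequence of solutions is consistent. A user needs to know whether the solution returned by the algorithm is that one.

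For kurtosis and one component at a time, Delfosse and Loubaton (1995) showed that there are no spurious local maxima. Less is known when the components are estimated simultaneously. Comon (2002) noted that pairwise maximization of his contrast always appears to succeed, although no proof was available. Oja and Yuan (2006) proved local convergence of symmetric FastICA, and Li, Usevich and Comon (2018) proved convergence of Jacobi-type algorithms to stationary points. The closest result concerns the function $\sum_{i,k}u_{ik}^4$, which is the unsquared criterion when all kurtoses are equal. Zhai et al. (2020) conjectured that it has no spurious local maxima on the orthogonal group, and Boumal (2024) and Jin (2026) proved this. Jin's proof uses one rotation attached to a largest entry, and discards a remainder whose terms are all non-negative. With kurtoses of both signs, that remainder can be negative and dominant.

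To our knowledge, this paper gives the first classification of the stable solutions for the squared criterion in arbitrary dimension. For $\alpha=0$ all of them are correct, whatever the signs and sizes of the kurtoses. The proof averages Jin's rotation over a set of entries selected by sign. It then adds a second family of rotations, which move variance between the super-Gaussian and the sub-Gaussian components. For every $0<\alpha<1$, including the recommended Jarque–Bera weight $\alpha=0.8$, we show that the conclusion fails in large dimensions.

We do not settle the case $\alpha=1$. For $\alpha=0$, we obtain only a partial result on local maximizers over the orthogonal group whose Lagrange multiplier is indefinite. Such points, if they exist, are not fixed points of the algorithm.

Sections 2 and 3 introduce the notation, the model and the algorithm. Section 4 treats fourth cumulants alone and Section 5 their joint use with third cumulants. Section 6 contains a discussion. All proofs are in the Appendix.

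## 2. Notation

The skewness and excess kurtosis of $z_k$ are denoted by $\gamma_k$ and $\kappa_k$. For $u\in\mathbb R^p$, the third and fourth cumulants of $u^T\mathbf z$ are
$$\gamma(u)=\sum_k\gamma_ku_k^3,\qquad \kappa(u)=\sum_k\kappa_ku_k^4 .$$

Let $\mathcal U^{d\times p}$ be the set of $d\times p$ matrices $U=(u_{ik})$ with orthonormal rows $u_1^T,\dots,u_d^T$. Its tangent vectors at $U$ are the matrices $H=UA$ with $A$ skew-symmetric. The convex hull of $\mathcal U^{p\times p}$ is $\mathcal B=\{V:VV^T\preceq I_p\}$. The standard basis vectors are $e_k$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

## 3. Independent component model

The first assumption holds throughout. The second is used only where stated.

**Assumption 1.** The components of $\mathbf z$ are independent and standardized, and have finite fourth moments.

**Assumption 2.** None of $\kappa_1,\dots,\kappa_p$ is zero.

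The standardized observation is an orthogonal transformation of $\mathbf z$, and all procedures below are orthogonally equivariant. We therefore use coordinates in which it equals $\mathbf z$. Then $u_{ik}$ is the correlation between the $i$th estimated component and $z_k$.

The criterion is the polynomial
$$D_\alpha(U)=\sum_{i=1}^d\{\alpha\gamma^2(u_i)+(1-\alpha)\kappa^2(u_i)\},\qquad\alpha\in[0,1].$$
The matrix $T=T(U)=\frac12\nabla D_\alpha(U)$ has the rows
$$T_i=3\alpha\gamma(u_i)E[(u_i^T\mathbf z)^2\mathbf z]+4(1-\alpha)\kappa(u_i)\{E[(u_i^T\mathbf z)^3\mathbf z]-3\|u_i\|^2u_i\}.$$
When $T$ has rank $d$, one step of the algorithm is
$$\Phi_\alpha(U)=(TT^T)^{-1/2}T .$$
This is the version recommended by Virta, Nordhausen and Oja (2016, Remark 2.1). Their 2015 paper omits the term $-3\|u_i\|^2u_i$, and our statements about fixed points do not concern that variant.

**Definition 3.1.** A matrix $U\in\mathcal U^{d\times p}$ is *stationary* if $T=RU$ for a symmetric matrix $R$, called the multiplier. It is *second-order stationary* if, in addition, $t\mapsto D_\alpha(Ue^{tA})$ has a non-positive second derivative at zero for every skew-symmetric $A$. A fixed point of $\Phi_\alpha$ is *stable* if the derivative of $\Phi_\alpha$ there has spectral radius at most one, and *attracting* if the radius is less than one.

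The fixed points are exactly the stationary points with $R\succ0$. Write $B(H)=\langle H,T'(U)H\rangle$, where $T'(U)$ is the derivative of $T$.

**Lemma 3.1.** *At a stationary point, with $H=UA$,*
$$\tfrac12\,\tfrac{d^2}{dt^2}D_\alpha(Ue^{tA})\big|_{t=0}=B(H)-\langle H,RH\rangle .$$
*At a fixed point, the derivative of $\Phi_\alpha$ is self-adjoint for the inner product $\langle H,RK\rangle$, with Rayleigh quotient $B(H)/\langle H,RH\rangle$. Hence stable fixed points are second-order stationary, and attracting fixed points are non-degenerate local maximizers.*

## 4. Using fourth cumulants only

In this section $\alpha=0$.

### 4.1. Solutions of the estimating equations

Our main result places no restriction on the kurtoses.

**Theorem 4.1.** *Let $1\le d\le p$, and let $U\in\mathcal U^{d\times p}$ be second-order stationary for $D_0$. Assume that either*

*(i) the multiplier $R$ is positive semidefinite, or*

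*(ii) $d=p$ and no entry satisfies $1/3<u_{ik}^2<1$.*

*Then every row of $U$ either equals $\pm e_k$ for some $k$ with $\kappa_k\neq0$, or is supported on $\{k:\kappa_k=0\}$.*

Under Assumption 2, part (ii) shows that every local maximizer on the orthogonal group has a squared entry above $1/3$, however large $p$ is. Part (i) applies to all stable fixed points and gives the following.

**Corollary 4.1.** *The stable fixed points of $\Phi_0$ are exactly the matrices in $\mathcal U^{d\times p}$ whose rows all have the form $\pm e_k$ with $\kappa_k\ne0$. The derivative of $\Phi_0$ vanishes at these points.*

The sample criterion and algorithm are obtained by using averages over the standardized observations in place of expectations.

**Corollary 4.2.** *Let $d=p$, let Assumption 2 hold, and let the observations be independent and identically distributed. Almost surely, for all large $n$, the stable fixed points of the sample algorithm are exactly the global maximizers of the sample criterion. They are unique up to the order and signs of the rows, and are strongly consistent up to order and signs.*

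Thus, given finite eighth moments, the limiting distribution of Virta, Nordhausen and Oja (2015) for $\alpha=0$ applies to any stable solution, after reordering and sign changes.

### 4.2. Relaxing the orthogonality constraint

On the convex hull $\mathcal B$, the condition on the multiplier holds automatically. For a step size $\eta>0$ and $T=T(V)$, consider the damped iteration
$$V\leftarrow\{I_p+\eta(TV^T+VT^T)+\eta^2TT^T\}^{-1/2}(V+\eta T).\tag{1}$$
It maps $\mathcal B$ into itself, and one step has the same order of cost as a FastICA step.

**Theorem 4.2.** *Let $d=p$ and let Assumption 2 hold.*

*(i) The local maximizers of $D_0$ on $\mathcal B$ are exactly the signed permutation matrices.*

*(ii) There is an $\eta_0>0$, depending on $\kappa_1,\dots,\kappa_p$, such that for every $0<\eta<\eta_0$ the population iteration (1) converges to a signed permutation matrix from Lebesgue almost every initial value in $\mathcal B$.*

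## 5. Joint use of third and fourth cumulants

Corollary 4.1 does not extend to any intermediate weight. In this section and its proof, rows and columns are indexed from zero.

**Theorem 5.1.** *Let $0<\alpha<1$. For every sufficiently large $N$ there is a model with $d=p=N+1$, with smooth, strongly log-concave marginal densities, and with all $\gamma_k$ and $\kappa_k$ non-zero, for which the following hold.*

*(i) The map $\Phi_\alpha$ has an attracting fixed point $U$ with*
$$\max_iu_{i0}^2\le\frac1N\qquad\text{and}\qquad\frac{D_\alpha(U)}{\alpha\gamma_0^2+(1-\alpha)\kappa_0^2}=O(N^{-7/3}).$$

*(ii) An attracting fixed point near $U$ persists under small changes of the cumulants and, almost surely, in all sufficiently large random samples.*

*(iii) If $N$ further independent copies of $z_1$ are added, there are at least $\binom{2N}{N}$ attracting fixed points that satisfy the bounds in (i) and are distinct up to row order and signs.*

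The component $z_0$ accounts for nearly all of the maximal criterion value. Yet at this strict local maximum it is nearly uncorrelated with every estimated component.

The construction takes $z_0$ strongly super-Gaussian and the other components sub-Gaussian, all with positive skewness. A small loading $t$ of $z_0$ on an estimate of $z_k$ changes the criterion through the cross terms
$$2\alpha\gamma_k\gamma_0t^3-2(1-\alpha)|\kappa_k|\kappa_0t^4.$$
Over a range of $t$ this is increasing and concave in $t^2$. Each estimated component then attracts a share of $z_0$, and the even division is stable.

## 6. Discussion

The weight $\alpha$ has usually been chosen by comparing asymptotic variances. Our results show that the choice also has a global effect. For $\alpha=0$ and non-zero kurtoses, stability identifies the consistent solution in large samples, and the signs of the kurtoses need not be known. For $0<\alpha<1$ it need not. Under Assumption 2 it is therefore reasonable to compute the estimate with $\alpha=0$ first, and to use it as the initial value for the preferred weight.

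The example in Theorem 5.1 has very unequal cumulants, and we make no claim about the size of its basin of attraction.

Three questions remain open. The first is whether $D_0$ has local maximizers on the orthogonal group with an indefinite multiplier. This is the part of the local maximum problem for Comon's fourth-order contrast that we have not solved. The second is whether the undamped map $\Phi_0$ has attractors other than fixed points. The third is the case $\alpha=1$.

## Appendix

### Proof of Lemma 3.1

Half of the second derivative is $B(H)+\langle T,UA^2\rangle$, and $\langle RU,UA^2\rangle=-\langle H,RH\rangle$.

At a fixed point, differentiating $T=(TT^T)^{1/2}\Phi_\alpha$ gives $T'H=R'U+R\,\Phi_\alpha'H$ with $R'$ symmetric. For a tangent vector $K$, the matrix $KU^T$ is skew-symmetric, so $\langle K,R'U\rangle=0$. Hence $\langle K,R\,\Phi'_\alpha H\rangle=\langle K,T'H\rangle$, which is symmetric in $H$ and $K$. ∎

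### Proof of Theorem 4.1

We combine second-order conditions into one inequality $\sum_iZ_i\le0$, in which $Z_i$ depends only on row $i$. We then show that $Z_i\ge0$, with equality only for rows of the stated form.

Put
$$w_{ik}=u_{ik}^2,\quad c_i=\kappa(u_i),\quad m_i=|c_i|,\quad g_{ik}=c_i\kappa_kw_{ik},\quad M_{ij}=\sum_k\kappa_kw_{ik}w_{jk}.$$
The matrix $S=U^TT/4=U^TRU/4$ is symmetric, and under (i) it is positive semidefinite. Since $T_{ik}=4g_{ik}u_{ik}$,
$$(Su_i)_k=g_{ik}u_{ik},\qquad u_i^TSu_i=m_i^2,\qquad S_{kk}=\sum_ig_{ik}w_{ik}.\tag{2}$$

For $v\perp u_i$, take $A=u_iv^T-vu_i^T$. Row $i$ of $H=UA$ is $v$, and row $j\ne i$ is $-(u_j^Tv)u_i$. We have
$$\tfrac14B(H)=3\sum_{j,k}g_{jk}h_{jk}^2+4\sum_j\Big(\sum_k\kappa_ku_{jk}^3h_{jk}\Big)^2$$
and $\frac14\langle H,RH\rangle=m_i^2\|v\|^2+v^TSv$. Dropping the squares with $j\ne i$, Lemma 3.1 gives
$$3\sum_kg_{ik}v_k^2+4\Big(\sum_k\kappa_ku_{ik}^3v_k\Big)^2-m_i^2\|v\|^2-v^TSv+3\sum_{j\ne i}(u_j^Tv)^2c_jM_{ij}\le0.\tag{3}$$

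**Step 1: bounds for pairs of rows.** Regard zero as having positive sign. Let $O_i$ be the set of $k$ for which $\kappa_k$ has the same sign as $c_i$. Define
$$a_i=\sum_{k\in O_i}|\kappa_k|w_{ik}^2,\qquad b_i=\sum_{k\notin O_i}|\kappa_k|w_{ik}^2,$$
$$\theta_i=\sum_{k\in O_i}w_{ik},\qquad\pi_i=1-\theta_i,\qquad\nu_i=\sum_{k\in O_i}w_{ik}(1-w_{ik}).$$
Thus $m_i=a_i-b_i$. Put also
$$\psi_i=\tfrac18(a_i+b_i)^2=\tfrac18(m_i+2b_i)^2,\qquad\varphi_i=\tfrac18m_i^2+m_ib_i.$$
We claim that
$$(m_i+m_j)\sqrt{b_ib_j}\le\psi_i+\psi_j,\tag{4}$$
$$(c_i+c_j)M_{ij}\ge-\psi_i-\psi_j,\tag{5}$$
$$m_j\sqrt{a_ib_j}\le\psi_i+\varphi_j.\tag{6}$$

Let $\sigma=a_i+b_i+a_j+b_j$. For every real $t$,
$$(\sigma-4t)t\le\sigma^2/16\le\psi_i+\psi_j.$$
For (4), take $t=\sqrt{b_ib_j}$ and note that $m_i+m_j=\sigma-2b_i-2b_j\le\sigma-4t$.

For (5), we may assume $c_i+c_j\ge0$, since changing the signs of all $\kappa_k$ leaves both sides unchanged. Let $t_i=\sum_{\kappa_k<0}|\kappa_k|w_{ik}^2$ and $t=\sqrt{t_it_j}$. The Cauchy–Schwarz inequality gives $M_{ij}\ge-t$, while $c_i+c_j=\sigma-2t_i-2t_j\le\sigma-4t$.

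For (6), use $m_j\sqrt{a_ib_j}\le m_ja_i/4+m_jb_j\le a_i^2/8+\varphi_j$.

**Step 2: rotating a row towards one component.** For $k\in O_i$, take $v=e_k-u_{ik}u_i$. Up to normalization, this is the direction used by Jin (2026). Abbreviate
$$w=w_{ik},\qquad m=m_i,\qquad\delta=|\kappa_k|w-m,\qquad\chi=\mathbf 1\{w>1/3\},$$
so that $g_{ik}=m^2+m\delta$. Then $\|v\|^2=1-w$, and $u_j^Tv=u_{jk}$ for $j\ne i$. Moreover,
$$\sum_lg_{il}v_l^2=(1-2w)g_{ik}+wm^2,\qquad\Big(\sum_l\kappa_lu_{il}^3v_l\Big)^2=w\delta^2,$$
and (2) gives
$$v^TSv=S_{kk}-2wg_{ik}+wm^2=\sum_{j\ne i}g_{jk}w_{jk}-wm\delta.$$

Under either hypothesis $\chi v^TSv\ge0$. Indeed, under (ii), $\chi=1$ forces $w=1$ and $v=0$. Subtracting $3\chi w\,v^TSv$ from (3) gives
$$(3-4w)g_{ik}+(3w-1)m^2+4w\delta^2+3\chi w^2m\delta-S_{kk}+3\sum_{j\ne i}w_{jk}c_j\widetilde M_{ij}\le0.\tag{7}$$
Here $\widetilde M_{ij}=M_{ij}-\chi\kappa_kw_{ik}w_{jk}$, that is, the $k$th term of $M_{ij}$ is omitted when $\chi=1$.

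Multiply (7) by $w_{ik}$ and sum over all pairs $(i,k)$ with $k\in O_i$. The last two terms need to be bounded.

First, $g_{ik}$ is non-negative for $k\in O_i$ and non-positive otherwise, and $\sum_iw_{ik}\le1$. Therefore
$$S_{kk}\sum_{i:\,k\in O_i}w_{ik}\le\sum_{i:\,k\in O_i}g_{ik}w_{ik}.$$

Second, fix $k$ and a row $i$ with $k\in O_i$, and consider a row $j\ne i$.

- If $k\in O_j$, the two rows have the same sign, and Cauchy–Schwarz gives $c_j\widetilde M_{ij}\ge-m_j\sqrt{b_ib_j}$. We combine the terms $(i,j)$ and $(j,i)$ and apply (4).
- If $k\notin O_j$, the signs are opposite, and $c_j\widetilde M_{ij}\ge-m_j\sqrt{a_ib_j}$. We apply (6).

Apart from the factor $3$, column $k$ thus charges $\psi_i$ with weight at most $w_{ik}(1-w_{ik})$ when $k\in O_i$. It charges $\varphi_j$ with weight at most $w_{jk}$ when $k\notin O_j$.

Finally,
$$\sum_{k\in O_i}w\delta=a_i-\theta_im_i=\pi_im_i+b_i.\tag{8}$$
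Altogether we obtain
$$\sum_i\{E_i+m_i(\pi_im_i+b_i)-3\nu_i\psi_i-3\pi_i\varphi_i\}\le0,\tag{9}$$
where
$$E_i=\sum_{k\in O_i}w\{(1-w)m^2+(1-4w+3\chi w^2)m\delta+4w\delta^2\}.$$

**Step 3: moving variance between the two signs.** Let $P$ be the coordinate projection onto $\{k:\kappa_k<0\}$. Put $p_i=u_i^TPu_i$ and $v_i=Pu_i-p_iu_i$. Up to a common sign, the entries of $v_i$ are $-\pi_iu_{ik}$ on $O_i$ and $\theta_iu_{ik}$ elsewhere. Hence
$$\|v_i\|^2=\theta_i\pi_i,\qquad\sum_kg_{ik}v_{ik}^2=m_i(\pi_i^2a_i-\theta_i^2b_i),\qquad\Big|\sum_k\kappa_ku_{ik}^3v_{ik}\Big|=\pi_im_i+b_i.$$

Under either hypothesis, $\sum_i(Pu_i)^TS(Pu_i)\le\operatorname{tr}(PSP)$, with equality when $d=p$. Together with (2), this gives
$$\sum_iv_i^TSv_i\le\sum_i\Big\{(1-2p_i)\sum_{k:\,\kappa_k<0}g_{ik}w_{ik}+p_i^2m_i^2\Big\}=\sum_{i,k}g_{ik}v_{ik}^2.$$

For $j\ne i$, the number $u_j^Tv_i=u_j^TPu_i$ is symmetric in $i$ and $j$. Also $\sum_{j\ne i}(u_j^Tv_i)^2\le\theta_i\pi_i$. So (5) yields
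$$\sum_i\sum_{j\ne i}(u_j^Tv_i)^2c_jM_{ij}\ge-\sum_i\theta_i\pi_i\psi_i.$$
Summing (3) with $v=v_i$ over $i$ and substituting $a_i=m_i+b_i$, we get
$$\sum_i\{(7\pi_i^2-\pi_i)m_i^2+(12\pi_i-2)m_ib_i+4b_i^2-3\theta_i\pi_i\psi_i\}\le0.\tag{10}$$

Add half of (10) to (9), and discard the non-negative terms $(\pi_i/8+7\pi_i^2/2)m_i^2+3\pi_im_ib_i$. The result is
$$\sum_iZ_i\le0,\qquad Z_i=E_i+2b_i^2-\tfrac38\omega_i(m_i+2b_i)^2,\tag{11}$$
where $\omega_i=\nu_i+\theta_i\pi_i/2\le1$.

**Step 4: each $Z_i$ is non-negative.** We drop the index $i$.

If $m=0$, then $E\ge0$ and $Z\ge b^2/2$. So $Z=0$ forces $a=b=0$, and the row is supported on $\{k:\kappa_k=0\}$.

If $m>0$, we may take $m=1$ by homogeneity. Then $\theta>0$ and every $\delta\ge-1$. There are three cases.

*Case 1: $w\le2/3$ throughout $O$.* Here $w(4-3\chi w)^2\le8(1-w)$. For $\chi=0$ this says $w\le1/3$. For $\chi=1$ it says $(3w-2)(3w^2-6w+4)\le0$. Using (8) and minimizing over each $\delta$,
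$$E-(\pi+b)=\sum_{O}w\{1-w-w(4-3\chi w)\delta+4w\delta^2\}\ge\sum_Ow\Big\{1-w-\frac{w(4-3\chi w)^2}{16}\Big\}\ge\frac\nu2.$$
Thus $E\ge b+\omega/2$, and
$$Z\ge\tfrac18\omega+(1-\tfrac32\omega)b+(2-\tfrac32\omega)b^2.$$
Since $0<\nu<\theta$, we have $0<\omega<1$. If $\omega\le2/3$, the right side is clearly positive. If $\omega>2/3$, it is positive because its discriminant in $b$ is $(1-\omega)(1-3\omega)<0$.

*Case 2: one entry in $O$ has $w=1-\varepsilon$ with $0<\varepsilon<1/3$.* Let $t=w\delta$ for this entry. Its contribution to $E$ is
$$\varepsilon(1-\varepsilon)-\varepsilon(2-3\varepsilon)t+4t^2.$$
The other entries have $w<1/3$ and $\chi=0$. They satisfy
$$1-w+(1-4w)\delta+4w\delta^2\ge\tfrac12(1+\delta).$$
Indeed, the difference of the two sides is affine in $w$. It equals $(1+\delta)/2\ge0$ at $w=0$, and $(1-5\delta+8\delta^2)/6>0$ at $w=1/3$.

Since $\sum_Ow(1+\delta)=a=1+b$, the sum of $w(1+\delta)$ over the other entries of $O$ is $\varepsilon+b-t\ge0$. They therefore contribute at least $\frac32\varepsilon(\varepsilon+b-t)$ to $E$. Hence
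$$E\ge\varepsilon+\tfrac12\varepsilon^2+\tfrac32\varepsilon b-\varepsilon(\tfrac72-3\varepsilon)t+4t^2\ge\varepsilon-\tfrac{17}{64}\varepsilon^2+\tfrac32\varepsilon b.$$
Also $\omega\le\nu+\pi\le2\varepsilon-\varepsilon^2$, so
$$Z\ge\tfrac14\varepsilon+\tfrac7{64}\varepsilon^2-\tfrac32\varepsilon b+b^2\ge\tfrac14\varepsilon-\tfrac{29}{64}\varepsilon^2>0.$$

*Case 3: one entry in $O$ has $w=1$.* The row is $\pm e_k$ with $\kappa_k\ne0$, and $Z=0$.

By (11), every $Z_i$ is zero, which proves the theorem. ∎

### Proof of Corollary 4.1

By Lemma 3.1, a stable fixed point satisfies the hypotheses of Theorem 4.1(i). Since $4\kappa^2(u_i)=R_{ii}>0$, no row is supported on $\{k:\kappa_k=0\}$.

Conversely, let the rows be $\pm e_{k(i)}$ with $\kappa_{k(i)}\ne0$. Then $R=\operatorname{diag}(4\kappa_{k(i)}^2)\succ0$. Every tangent $H$ has $h_{i,k(i)}=0$, so $B(H)=0$ and the derivative vanishes. ∎

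### Proof of Corollary 4.2

Up to an orthogonal transformation, the standardized observations equal the sample-standardized $\mathbf z_1,\dots,\mathbf z_n$. In these coordinates the sample criterion is a polynomial whose coefficients converge almost surely to those of $D_0$.

Second-order stationarity and $R\succeq0$ are closed conditions. By Theorem 4.1, every limit point of stable sample fixed points is therefore a signed permutation. The same holds for global sample maximizers, because the global maximizers of $D_0$ are the signed permutations (Comon, 1994; see also Theorem 4.2(i)).

Each signed permutation is an attracting fixed point and a non-degenerate maximizer. By the implicit function theorem it has a fixed neighbourhood that, for large $n$, contains exactly one sample stationary point. By continuity, that point is an attracting fixed point. These points are images of one another under row permutations and sign changes, so they share the same criterion value. The claims now follow by compactness. ∎

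### Proof of Theorem 4.2

Append $p$ coordinates with zero kurtosis, and write $Y=(V,V_\perp)\in\mathcal U^{p\times2p}$. Then $D_0(Y)=D_0(V)$, and $Y\mapsto V$ maps onto $\mathcal B$.

We first show that every second-order stationary $Y$ has $R\succeq0$. Suppose $Rq=-\tau q$ with $\tau>0$ and $\|q\|=1$. The last $p$ columns of $T(Y)$ vanish, so $RV_\perp=0$ and $q^TV_\perp=0$. The square matrix $V_\perp$ is thus singular. Hence some unit vector $v$, supported on the appended coordinates, has $Yv=0$. The matrix $H=qv^T$ is tangent and has $B(H)=0$, so $B(H)-\langle H,RH\rangle=\tau>0$. This is a contradiction.

By Theorem 4.1, every row of $V$ is then either zero or of the form $\pm e_k$.

**Part (i).** A local maximizer $V$ on $\mathcal B$ lifts to the local maximizer $(V,(I-VV^T)^{1/2})$, so it has the form just described. If row $i$ is zero, then some column $k$ is also zero. The matrix $V+te_ie_k^T$ lies in $\mathcal B$ for $|t|\le1$ and increases the criterion by $\kappa_k^2t^8$. So $V$ is a signed permutation. Conversely, a global maximizer exists, and all signed permutations have the same value.

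**Part (ii).** We use two standard facts.

(F1) Let $f$ be a polynomial on a compact algebraic submanifold. Suppose a sequence in the manifold satisfies $f(Y_{t+1})-f(Y_t)\ge c\|Y_{t+1}-Y_t\|^2$ and $\|\operatorname{grad}f(Y_{t+1})\|\le C\|Y_{t+1}-Y_t\|$ for some $c,C>0$. Then it converges to a stationary point (Attouch, Bolte and Svaiter, 2013).

(F2) Let a smooth map from an open subset of a manifold into that manifold have everywhere invertible derivative. Then the points whose orbits converge to fixed points with an eigenvalue of modulus above one form a null set. This follows from the centre-stable manifold theorem; see Lee et al. (2019).

Let $\Psi(Y)$ be the point of $\mathcal U^{p\times2p}$ nearest to $Y+\eta T(Y)$, namely its polar factor. The first block of $\Psi(Y)$ is given by (1). For small $\eta$, the map $\Psi$ is $C^1$-close to the identity and hence a diffeomorphism.

Write $Y'=\Psi(Y)$. The nearest-point property gives $2\eta\langle T,Y'-Y\rangle\ge\|Y'-Y\|^2$. It also shows that $Y+\eta T-Y'$ is normal to the manifold at $Y'$. As $T$ is Lipschitz on bounded sets, both conditions of (F1) hold for small $\eta$. We also obtain
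$$D_0(Y')-D_0(Y)\ge c\,\|\operatorname{grad}D_0(Y)\|^2.\tag{12}$$

Every orbit therefore converges to a fixed point $Y^*$. As in Lemma 3.1, the derivative of $\Psi$ there is self-adjoint with Rayleigh quotient
$$\frac{\|H\|^2+\eta B(H)}{\|H\|^2+\eta\langle H,RH\rangle}.$$
By (F2), for almost every start $Y^*$ is second-order stationary. It remains to exclude limits for which the set $I$ of non-zero rows of $V^*$ has fewer than $p$ elements.

Let $\mathcal M$ be the submanifold on which the rows in $I$ agree with those of $Y^*$. Let $\mathcal N\subset\mathcal M$ be the lower-dimensional submanifold $\{V=V^*\}$, which consists of fixed points. On $\mathcal M$ we have $D_0\ge D_0(Y^*)$. The rows in $I$ of the Riemannian gradient vanish on $\mathcal M$, so the gradient is tangent to $\mathcal M$. At $Y^*$ we have $B=0$, and the Hessian is
$$-8\sum_{i\in I}\kappa_{k(i)}^2\|h_i\|^2 .$$
This is negative definite on the normal space of $\mathcal M$. Hence, near $Y^*$,
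$$D_0(Y^*)-D_0(Y)\le C\operatorname{dist}(Y,\mathcal M)^2\le C'\|\operatorname{grad}D_0(Y)\|^2.$$
By (12), along an orbit converging to $Y^*$ the non-negative gap $D_0(Y^*)-D_0(Y_t)$ eventually decreases geometrically. The squared step lengths are bounded by a multiple of this gap. Thus $\|Y_t-Y^*\|=o(\varrho^t)$ for some rational $\varrho\in(0,1)$.

Choose local coordinates $(y,\xi)$ with $\mathcal N=\{\xi=0\}$, and write $\Psi=(\Psi_1,\Psi_2)$. The derivative of $\Psi$ at $Y^*$ is the identity on the tangent space of $\mathcal M$. Since $\dim\mathcal M>\dim\mathcal N$, the block $\partial_\xi\Psi_2$ has the eigenvalue $1$ there. Because $\Psi_2(y,0)=0$, the map
$$(y,\zeta,s)\mapsto\Big(\Psi_1(y,s\zeta),\ \frac{\Psi_2(y,s\zeta)}{\varrho s},\ \varrho s\Big)$$
extends smoothly to $s=0$, with invertible derivative. At its fixed point $(y^*,0,0)$ it has the eigenvalue $1/\varrho>1$.

An orbit $(y_t,\xi_t)$ as above gives, for every $s>0$, an orbit $(y_t,\xi_t/(s\varrho^t),s\varrho^t)$ of this map that converges to $(y^*,0,0)$. By (F2) and Fubini's theorem, the starting points of such orbits form a null set. Only countably many choices of $V^*$, $\varrho$, chart and time of entry into the chart are needed. So the exceptional set in $\mathcal U^{p\times2p}$ is null.

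Finally, $(V,Q)\mapsto(V,(I-VV^T)^{1/2}Q)$ is a diffeomorphism from $\operatorname{int}\mathcal B\times\mathcal U^{p\times p}$ onto an open subset of $\mathcal U^{p\times 2p}$. As (1) does not involve $Q$, the exceptional set in $\mathcal B$ is also null. ∎

### Proof of Theorem 5.1

Put $L=N^{2/3}$ and
$$(a_0,b_0)=(2L\sqrt N,\ LN),\qquad(a_k,b_k)=(1,-1),\quad k=1,\dots,N.$$
We choose the marginals so that $(\sqrt\alpha\,\gamma_k,\sqrt{1-\alpha}\,\kappa_k)=\epsilon(a_k,b_k)$.

To do so, let $\phi$ be the standard normal density. Take smooth, compactly supported functions $f_3,f_4$ with $\int t^jf_r(t)\phi(t)\,dt=\mathbf 1\{j=r\}$ for $j=0,\dots,4$. For small $\epsilon>0$, the function $\phi\,(1+\gamma_kf_3+\kappa_kf_4)$ is a standardized, strongly log-concave density with the required cumulants.

The factor $\epsilon$ affects neither $\Phi_\alpha$ nor the ratio in (i), so we omit it. With $\Gamma_i=\sum_ka_ku_{ik}^3$ and $K_i=\sum_kb_ku_{ik}^4$, we have
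$$D_\alpha=\sum_i(\Gamma_i^2+K_i^2),\qquad T_{ik}=3\Gamma_ia_ku_{ik}^2+4K_ib_ku_{ik}^3.$$

**The fixed point.** Let $v=N^{-1/2}(0,1,\dots,1)^T$. For $\xi\in[3,4]$, put $c=\xi/L$ and $s=\sqrt{1-c^2}$. Let $U$ be the rotation that fixes $\{e_0,v\}^\perp$ and satisfies $Ue_0=ce_0+sv$ and $Uv=-se_0+cv$. For $i,k\ge1$ its entries are
$$u_{00}=c,\qquad u_{i0}=-u_{0k}=\frac s{\sqrt N},\qquad u_{ik}=\mathbf 1\{i=k\}-\frac{1-c}N.$$
Uniformly in $\xi$, as $N\to\infty$,
$$\Gamma_0=-(1+o(1))N^{-1/2},\quad K_0=O(N^{-1}),\quad\Gamma_i=1+o(1),\quad K_i=-1+o(1)\quad(i\ge1).$$

By permutation symmetry, $T$ preserves the plane spanned by $e_0$ and $v$, and acts on its orthogonal complement as a scalar. That scalar is $7+o(1)$. In the basis $(e_0,v)$,
$$T=\begin{pmatrix}O(1/L)&O(1/N)\\(2+o(1))L&7+o(1)\end{pmatrix},\qquad TU^T=\begin{pmatrix}(3+o(1))/N&O(1/L)\\2\xi-7+o(1)&(2+o(1))L\end{pmatrix}.$$
For the first entry of $TU^T$ we used its exact value $3\Gamma_0^2+4K_0^2$.

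By the intermediate value theorem, $R=TU^T$ is symmetric for some $\xi\in(3,4)$. Since $L/N\gg L^{-2}$, the matrix $R-Lvv^T$ is then positive definite on the plane. So $R\succ0$, which makes $U$ a fixed point, and
$$R\succeq6(I-e_0e_0^T)+(L-6)vv^T.$$

**Attraction.** Write a tangent vector as $H=AU$ with $A$ skew-symmetric. Since $\|Ae_0\|^2\le\|A\|^2/2$,
$$\langle H,RH\rangle\ge3\|H\|^2+(L-6)\|Av\|^2,\qquad\|He_0\|^2\le2\|Av\|^2+c^2\|H\|^2.$$
For large $N$ it follows that
$$\|H\|^2+L\|He_0\|^2\le3\langle H,RH\rangle.\tag{13}$$
On the other hand,
$$B(H)=\sum_{i,k}(6\Gamma_ia_ku_{ik}+12K_ib_ku_{ik}^2)h_{ik}^2+9\sum_i\Big(\sum_ka_ku_{ik}^2h_{ik}\Big)^2+16\sum_i\Big(\sum_kb_ku_{ik}^3h_{ik}\Big)^2.$$
The coefficients in the first sum are as follows.

- At $(i,0)$ with $i\ge1$, the coefficient is $12Ls(\Gamma_i+sK_i)=o(L)$. At $(0,0)$ it is $O(1)$.
- At $(i,i)$ with $i\ge1$ it is $O(1)$. Here $h_{ii}^2=O(1/N)\|h_i\|^2$, because $h_i\perp u_i$ and $\|u_i-e_i\|=O(N^{-1/2})$.
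- At all other positions it is $O(1/N)$.

In the other two sums, consider the vectors $(a_ku_{ik}^2)_k$ and $(b_ku_{ik}^3)_k$. For $i=0$ they have norm $o(1)$. For $i\ge1$, the zeroth entry is $O(L/\sqrt N)=o(\sqrt L)$, the $i$th entry is $O(1)$, and the remaining entries together have norm $o(1)$. Consequently, uniformly in $H$,
$$|B(H)|=o(1)\,(\|H\|^2+L\|He_0\|^2).$$
By (13) and Lemma 3.1, the spectral radius of $\Phi_\alpha'(U)$ tends to zero.

Also $\max_iu_{i0}^2\le1/N$ and $D_\alpha(U)=(2+o(1))N$, while $a_0^2+b_0^2\ge N^{10/3}$. This proves (i).

Part (ii) follows from the implicit function theorem and the almost sure convergence of the sample cumulants.

For (iii), choose any $N$ of the $2N$ identically distributed components. Apply $U$ to these and $z_0$, and apply the identity to the rest. The multiplier is block diagonal and positive definite. The form $B(H)$ depends only on the first diagonal block of $H$, which is tangent at $U$. The other blocks only increase $\langle H,RH\rangle$. So each choice gives an attracting fixed point, with criterion value $(4+o(1))N$. Different choices recover different sets of components exactly, and are therefore distinct up to row order and signs. ∎
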